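# Uniform Convergence of Sub-Gradients of Random Convex Functions in Infinite Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

On $\mathbb R^d$, point-wise convergence in probability of random convex functions to a differentiable limit forces their sub-gradients to converge uniformly on compact sets (Kemp, 2020). I determine how far this extends to continuous random convex functions on a separable Fréchet space, with a continuous Gateaux differentiable limit and no assumption on moments, dependence or Lipschitz constants. Sub-gradients always converge uniformly over a compact set of parameters and a non-zero compact set of directions if and only if random *linear* functionals that tend to zero point-wise in probability always do so uniformly on both sets. In a Hilbert space this means that both sets lie in Hilbert–Schmidt ellipsoids. An explicit criterion is also given for spaces with the bounded approximation property. The Euclidean theorem holds in full, for all compact sets and the strong dual topology, exactly when the space is nuclear.

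*JEL Classification:* C10, C14.

*Keywords:* Convexity lemma, sub-gradients, uniform convergence, Hilbert–Schmidt ellipsoid, nuclear space

## 1. Introduction

In the asymptotic theory of optimization estimators, convexity can take the place of a stochastic equicontinuity condition. By the convexity lemma of Andersen and Gill (1982) and Pollard (1991), random convex functions on $\mathbb R^d$ that converge in probability at each point converge uniformly on compact sets. Kemp (2020, Theorem 1) proves the same for measurable sub-gradients when the limit is non-random and differentiable. These results are useful because they require nothing of the process that generates the data.

Related work has gone in several directions. Brunel (2025) gives the convexity lemma in $\mathbb R^d$ with random limits and almost sure convergence. Brunel (2023) treats finite-dimensional Riemannian manifolds and, under a common Lipschitz bound, proper geodesic spaces. For i.i.d. averages on $\mathbb R^d$, uniform laws for sub-differentials are obtained by Shapiro and Xu (2007), Ruan (2024) and Tian and Royset (2026), while Tian and Royset (2025) show that such laws can fail for convex functions with a non-differentiable mean. For parameters in a Hilbert space, Takanashi (2017) works with Mosco convergence instead of uniform convergence.

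The Euclidean proofs bound a convex function by its values at the vertices of a surrounding polytope. In infinite dimensions there is no such polytope. Nor can the deterministic theory be applied path by path, since the exceptional events depend on the parameter. I know of no earlier result that identifies when convexity still suffices in this setting.

The main result of this paper is that, for continuous convex functions on a separable Fréchet space, every obstruction is already present for linear functionals. Call a compact set *admissible* if random linear functionals that tend to zero point-wise in probability always do so uniformly on that set. Theorem 1 shows that the convexity lemma holds precisely on admissible sets. It also shows that, for differentiable limits, Kemp's conclusion holds precisely when the set of parameters and the non-zero set of directions are both admissible. Theorem 2 identifies the admissible sets in Hilbert spaces, in nuclear spaces and in spaces with the bounded approximation property, using the classical linear theory that begins with Sazonov (1958) and Minlos (1959). The new step is the passage from linear to convex functions.

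Section 2 states the results. Section 3 applies them to expansions of the score when the parameter is a function, and Section 4 concludes. The proofs are in two appendices.

## 2. Framework and Main Results

Let $(\Omega,\mathcal F,P)$ be a probability space, not necessarily complete. Let $E\neq\{0\}$ be a real separable Fréchet space, for example a separable Banach space. Its topology is given by seminorms $q_1\le q_2\le\cdots$, and $E'$ is its dual. Write $\|f\|_K=\sup_{x\in K}|f(x)|$. The strong topology of $E'$ is generated by the seminorms $\|\cdot\|_K$ with $K$ bounded. In a Banach space it is the topology of the dual norm. Compact and bounded sets are always taken to be non-empty.

Let $\Theta\subseteq E$ be non-empty, open and convex. A *random convex function* is a map $\lambda:\Theta\times\Omega\to\mathbb R$ that is measurable in $\omega$, and convex and continuous in $\theta$. A *random functional* is a map $L:\Omega\to E'$ such that $\langle L,x\rangle$ is measurable for every $x\in E$.

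The directional derivative $\lambda'(\theta;\cdot)$ of a continuous convex function is continuous and sublinear, and

$$\partial\lambda(\theta)=\{s\in E':s\le\lambda'(\theta;\cdot)\},\qquad \lambda'(\theta;h)=\max_{s\in\partial\lambda(\theta)}\langle s,h\rangle. \tag{1}$$

The function is Gateaux differentiable at $\theta$ if and only if $\partial\lambda(\theta)$ has a single element, $\nabla\lambda(\theta)$; see Zălinescu (2002, Section 2.4).

**Definition.** A compact set $K\subset E$ is *admissible* if $\|L_n\|_K\to0$ in probability whenever $L_n$ are random functionals, on any probability space, such that $\langle L_n,x\rangle\to0$ in probability for every $x\in E$.

Finite unions, sums and scalar multiples of admissible sets are clearly admissible. So are compact subsets of finite-dimensional subspaces.

Given random convex functions $\lambda_0,\lambda_1,\dots$, a set $\Gamma\subset\Theta$ of parameters and a set $K\subset E$ of directions, put

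$$\Delta_n=\sup\big\{\|s-t\|_K:\ \theta\in\Gamma,\ s\in\partial\lambda_n(\theta),\ t\in\partial\lambda_0(\theta)\big\},\qquad n\ge0 .$$

Thus $\Delta_0$ is the largest diameter of a sub-differential of $\lambda_0$ over $\Gamma$.

**Theorem 1.** *Let $\Theta$ be an open convex subset of a separable Fréchet space $E$, and let $\Gamma\subset\Theta$ and $K\subset E$ be compact. Let $\lambda_0,\lambda_1,\dots$ be random convex functions on $\Theta$ such that $\lambda_n(\theta)\to\lambda_0(\theta)$ in probability for each $\theta\in\Theta$. Then:*

*(a) Each $\Delta_n$ is finite and $\mathcal F$-measurable.*

*(b) If $\Gamma$ is admissible, then $\|\lambda_n-\lambda_0\|_\Gamma\to0$ in probability.*

*(c) If $\Gamma$ and $K$ are admissible, then $(\Delta_n-\Delta_0)^+\to0$ in probability. In particular, if $\lambda_0$ is also Gateaux differentiable at each point of $\Gamma$, then*

$$\sup_{\theta\in\Gamma}\ \sup_{s\in\partial\lambda_n(\theta)}\|s-\nabla\lambda_0(\theta)\|_K\to0\quad\text{in probability}. \tag{2}$$

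*(d) If $\lambda_n(\theta)\to\lambda_0(\theta)$ almost surely for each $\theta$, with a null set that may depend on $\theta$, then the limits in (b) and (c) hold almost surely.*

*The admissibility conditions are necessary:*

*(e) If $\Gamma$ is not admissible, the conclusion of (b) fails for some sequence on some probability space. If $K\ne\{0\}$ and either $\Gamma$ or $K$ is not admissible, the same is true of (2). The counterexamples can be taken linear or quadratic, with a non-random limit.*

Two standard notions are needed to describe the admissible sets. The space $E$ has the *bounded approximation property* if there are continuous finite-rank operators $R_m$ on $E$ with $R_mx\to x$ for every $x$. Every space with a Schauder basis has this property, including $C[0,1]$ and $L^p[0,1]$ for $1\le p<\infty$.

Next, let $E_k$ be the Banach space obtained by completing $E/\ker q_k$. The space $E$ is *nuclear* if for each $k$ there is $l>k$ such that the canonical map $E_l\to E_k$ is a nuclear operator. Equivalently, the seminorms can be chosen so that the $E_k$ are Hilbert spaces and the maps $E_{k+1}\to E_k$ are Hilbert–Schmidt. Bounded subsets of a nuclear Fréchet space are relatively compact. Examples are $\mathbb R^d$, $\mathbb R^{\mathbb N}$, $C^\infty[0,1]$ and the Schwartz space. No infinite-dimensional Banach space is nuclear. See Pietsch (1972, Chapters 4 and 6).

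**Theorem 2.** *Let $E$ be a separable Fréchet space. For a compact set $K\subset E$ consider the following conditions.*

*(S) There is a sequence $(x_i)$ in $E$ with $\sum_iq_k(x_i)^{1/2}<\infty$ for every $k$, and $\|s\|_K^{1/2}\le\sum_i|\langle s,x_i\rangle|^{1/2}$ for every $s\in E'$.*

*(D) There are a Borel probability measure $\mu$ on $E$ and $c>0$ with $\mu\{x:|\langle s,x\rangle|\ge\|s\|_K\}\ge c$ for every $s\in E'$.*

*Then:*

*(a) (S) implies (D), and (D) implies that $K$ is admissible. If $E$ has the bounded approximation property, the three are equivalent.*

*(b) If $E$ is a Hilbert space, $K$ is admissible if and only if it lies in a Hilbert–Schmidt ellipsoid, that is, a set $\{\sum_ic_ix_i:\sum_ic_i^2\le1\}$ with $\sum_i\|x_i\|^2<\infty$.*

*(c) Every compact subset of $E$ is admissible if and only if $E$ is nuclear.*

Say that (2) *always holds* for $(\Gamma,K)$ if it holds for every sequence as in Theorem 1 whose limit is Gateaux differentiable at each point of $\Gamma$. The following is immediate from Theorem 1(c), (e) and Theorem 2(b), (c).

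**Corollary 1.** *Let $\Theta$ be a non-empty open convex subset of a separable Fréchet space $E$.*

*(a) Suppose that $E$ is a Hilbert space and that $\Gamma\subset\Theta$ and $K\ne\{0\}$ are compact. Then (2) always holds for $(\Gamma,K)$ if and only if each of the two sets lies in a Hilbert–Schmidt ellipsoid.*

*(b) The convergence (2) always holds for all compact $\Gamma\subset\Theta$ and all bounded $K\subset E$ if and only if $E$ is nuclear.*

**Remark 1.** Take $E=\mathbb R^d$ and let $K$ be the unit ball. The uniform error of any selection of sub-gradients is at most the $\mathcal F$-measurable variable $\Delta_n$. Hence (2) gives the convergence in extended probability proved by Kemp (2020), and it gives convergence in outer probability for non-measurable selections. In $\mathbb R^d$ these refinements can also be reached from Theorem 24.5 of Rockafellar (1970) by a subsequence argument. The substance of Theorem 1 is the infinite-dimensional case.

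**Remark 2.** The triangle inequality gives $\Delta_n\ge\Delta_0/2$. So for admissible $\Gamma$ and $K$, $\Delta_n\to0$ in probability if and only if $\Delta_0=0$ almost surely.

**Remark 3.** Let $(f_j)$ be an orthonormal basis of a Hilbert space and let $a_j\downarrow0$. Consider the ellipsoid with semi-axes $a_jf_j$ and its subset $A=\{0\}\cup\{a_jf_j:j\ge1\}$. Each is admissible if and only if $\sum_ja_j^2<\infty$. Sufficiency is Theorem 2(b). For necessity, if $A$ lies in the ellipsoid generated by $(x_i)$, then $a_j^2\le\sum_i\langle f_j,x_i\rangle^2$, and this can be summed over $j$.

For example, in $L^2$ of the $m$-dimensional torus, the Sobolev ball of order $k>0$ is admissible if and only if $k>m/2$. With $a_j=j^{-1/2}$, the set $A$ has covering numbers $O(\varepsilon^{-2})$, far smaller than those of any Sobolev ball, yet it is not admissible. Admissibility is therefore not equivalent to a bound on metric entropy.

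**Remark 4.** Theorem 2 concerns only linear functionals, and its methods are classical. Parts (b) and (c) are versions of the theorems of Sazonov and Minlos and their converses. See Okazaki and Takahashi (1994) for the converse of Minlos' theorem, and Fonseca-Mora (2023) for convergence in probability in duals of nuclear spaces.

Part (a) adapts Pietsch's domination argument and the use of stable laws in the theory of summing and radonifying operators (Schwartz, 1971; Maurey, 1974). Condition (S) is an analogue for $p=1/2$ of the $p$-compactness of Sinha and Karn (2002), and (D) is related to the work of Borell (1976) on random linear functionals. I give proofs because the statements are needed for individual compact sets. I do not know whether admissibility implies (S) without the bounded approximation property. That property is not assumed in Theorem 1, Theorem 2(c) or Corollary 1(b).

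## 3. Relevance for Estimation with a Functional Parameter

Let $Q_n$ be random convex functions on $E$ and $T_n$ random functionals. Let $A_0$ be a continuous, symmetric, non-negative bilinear form, which may be random. Suppose that for some $\beta_0\in E$ and each fixed $\psi\in E$,

$$Q_n(\beta_0+n^{-1/2}\psi)=Q_n(\beta_0)+\langle T_n,\psi\rangle+\tfrac12A_0(\psi,\psi)+o_p(1). \tag{3}$$

This is an assumption about one-parameter submodels only. Apply Theorem 1 to $\lambda_n(\psi)=Q_n(\beta_0+n^{-1/2}\psi)-Q_n(\beta_0)-\langle T_n,\psi\rangle$. For admissible $\Gamma$ and $K$, the expansion (3) is then uniform on $\Gamma$, and

$$\sup_{\psi\in\Gamma}\ \sup_{s\in\partial Q_n(\beta_0+n^{-1/2}\psi)}\big\|n^{-1/2}s-T_n-A_0(\psi,\cdot)\big\|_K=o_p(1). \tag{4}$$

Let $\tilde\beta_n$ be an estimator such that $\tilde\psi_n=n^{1/2}(\tilde\beta_n-\beta_0)$ is tight. Suppose either that $E$ is nuclear or that $\tilde\psi_n$ takes values in a fixed finite-dimensional subspace. Then $\tilde\psi_n$ lies in an admissible set with probability arbitrarily close to one, so it may be substituted for $\psi$ in (4). This is the expansion needed for a score test of a parametric model against an infinite-dimensional admissible set $K$ of directions. If each $\langle T_n,h\rangle$ converges in distribution, then Lemma A.2 and the Cramér–Wold device also show that $T_n$ converges in distribution in $C(K)$.

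As an example, consider the quantile regression model $y_i=\beta_0(x_i)+u_i$ with $x_i\in[0,1]$. Take $E=C[0,1]$ and

$$Q_n(\beta)=\sum_{i=1}^n\big(\alpha-\mathbb 1_{\{y_i<\beta(x_i)\}}\big)\big(y_i-\beta(x_i)\big),\qquad \langle T_n,h\rangle=-n^{-1/2}\sum_{i=1}^n\big(\alpha-\mathbb 1_{\{u_i<0\}}\big)h(x_i).$$

Let $K$ be the compact set of absolutely continuous $h$ with $h(0)^2+\int_0^1h'(x)^2dx\le R^2$. Let $Z=R(g+W)$, where $W$ is a Brownian motion and $g$ is an independent standard normal variable. Then $\langle s,Z\rangle\sim\mathcal N(0,\|s\|_K^2)$, so $K$ satisfies (D). Whenever (3) holds for each continuous $\psi$, it follows that

$$\sup_{\psi,h\in K}\left|n^{-1/2}\sum_{i=1}^n\big(\mathbb 1_{\{u_i<n^{-1/2}\psi(x_i)\}}-\mathbb 1_{\{u_i<0\}}\big)h(x_i)-A_0(\psi,h)\right|=o_p(1).$$

For fixed $\psi$, (3) is an expansion with the single regressor $\psi(x_i)$, of the kind studied by Pollard (1991). No maximal inequality or further restriction on the dependence in the data is needed to make it uniform.

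## 4. Conclusions

For continuous random convex functions on a separable Fréchet space, point-wise convergence in probability implies uniform convergence on exactly the same compact sets as for linear functionals. When the limit is Gateaux differentiable, the same sets govern the convergence of sub-gradients. In a Hilbert space they are the compact subsets of Hilbert–Schmidt ellipsoids. The theorem of Kemp (2020) extends to all compact sets and the strong dual topology in nuclear spaces, and in no other separable Fréchet spaces.

## Appendix A. Proof of Theorem 1

Fix a dense sequence $e_1,e_2,\dots$ in $E$ and a metric $\rho$ for its topology. For a compact set $C$ and a continuous function $f$ on $C$, put

$$w_C(f,\delta)=\sup\{|f(x)-f(y)|:x,y\in C,\ \rho(x,y)<\delta\}.$$

Both $w_C(f,\delta)$ and $\|f\|_C$ can be computed on a countable dense subset of $C$. They are therefore measurable for the random functions below.

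**Lemma A.1.** *Let $\lambda$ be a random convex function, and let $\theta\in\Theta$ and $h\in E$ be measurable random points taking countably many values. There is a random functional $s$ with $s\in\partial\lambda(\theta)$ and $\langle s,h\rangle=\lambda'(\theta;h)$ for every $\omega$.*

*Proof.* By partitioning $\Omega$, it suffices to treat non-random $\theta$ and $h$. Put $e_0=h$, $p_0=\lambda'(\theta;\cdot)$ and $p_{j+1}=p_j'(e_j;\cdot)$ for $j\ge0$. By induction, each $p_j$ is continuous and sublinear, and $p_j(x)$ is measurable as a limit of difference quotients. Sublinearity gives

$$-p_0(-x)\le p_{j+1}(x)\le p_j(x),\qquad p_{j+1}(\pm e_j)=\pm p_j(e_j).$$

Hence $p_j$ decreases to a finite sublinear function $s\le p_0$. This function is continuous, and $s(x)$ is measurable for each $x$.

Since $s(\pm e_j)\le\pm p_j(e_j)$ and $s(e_j)+s(-e_j)\ge0$, it follows that $s(\pm e_j)=\pm p_j(e_j)$. Thus $s$ is odd on a dense set, hence odd everywhere, hence linear. By (1), $s\in\partial\lambda(\theta)$. The case $j=0$ gives $s(h)=p_0(h)$. ∎

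The next lemma turns admissibility, a property of sequences tending to zero, into equicontinuity of sequences that are merely bounded.

**Lemma A.2.** *Let $C$ be admissible, and let $L_n$ be random functionals with $\langle L_n,x\rangle=O_p(1)$ for each $x\in E$. Then the restrictions of $L_n$ to $C$ are tight in the Banach space of continuous functions on $C$. In particular, $\|L_n\|_C=O_p(1)$, and*

$$\lim_{\delta\downarrow0}\sup_nP\big(w_C(L_n,\delta)>\varepsilon\big)=0\quad\text{for every }\varepsilon>0.$$

*Proof.* The maps $x\mapsto\langle L_n,x\rangle$ are continuous and linear from $E$ into the space of random variables with the topology of convergence in probability. They are point-wise bounded. By the Banach–Steinhaus theorem (Rudin, 1991, Theorem 2.6) they are equicontinuous. That is, for each $\varepsilon>0$ there is a neighbourhood $V$ of $0$ with

$$\sup_nP(|\langle L_n,x\rangle|>\varepsilon)\le\varepsilon\quad\text{for all }x\in V. \tag{A.1}$$

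Define the injection $\iota:E'\to\mathbb R^{\mathbb N}$ by $\iota(s)=(\langle s,e_j\rangle)_{j\ge1}$. By the Banach–Alaoglu theorem, $E'$ is a countable union of weak\* compact sets. So $\iota(E')$ is $\sigma$-compact, and hence Borel.

The sequence $\iota(L_n)$ is tight in $\mathbb R^{\mathbb N}$. Given any subsequence, pass to a further one along which it converges in distribution. Skorokhod's representation theorem gives copies $Y_n$ of $\iota(L_n)$, on another probability space, that converge almost surely. After changing $Y_n$ on a null set, put $\tilde L_n=\iota^{-1}(Y_n)$. Each $\langle\tilde L_n,x\rangle$ is a limit of coordinates of $Y_n$. Therefore $\tilde L_n$ is a random functional with the same finite-dimensional distributions as $L_n$, and it satisfies (A.1).

For $x\in E$ choose $j$ with $x-e_j\in V$. Then

$$P(|\langle\tilde L_n-\tilde L_m,x\rangle|>3\varepsilon)\le2\varepsilon+P(|\langle\tilde L_n-\tilde L_m,e_j\rangle|>\varepsilon).$$

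So $\tilde L_{n_k}-\tilde L_{m_k}\to0$ point-wise in probability whenever $n_k,m_k\to\infty$ along the subsequence. Admissibility gives $\|\tilde L_{n_k}-\tilde L_{m_k}\|_C\to0$ in probability.

Thus the restrictions of $\tilde L_n$ are Cauchy in probability in the separable Banach space of continuous functions on $C$, and their laws converge. These are also the laws of the restrictions of $L_n$. Every subsequence therefore has a weakly convergent subsequence, and Prokhorov's theorem gives tightness. The last two assertions follow from the Arzelà–Ascoli theorem. ∎

The following lemma is the main step.

**Lemma A.3.** *Let $\Gamma\subset\Theta$ be admissible, and let $\lambda_n$ be random convex functions with $\lambda_n(\theta)=O_p(1)$ for each $\theta\in\Theta$. Then*

$$\lim_{\delta\downarrow0}\limsup_{n\to\infty}P\big(w_\Gamma(\lambda_n,\delta)>\varepsilon\big)=0\quad\text{for every }\varepsilon>0.$$

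*Proof.* Let $D=\Gamma-\Gamma$, and choose $\tau>0$ such that $C=\Gamma+\tau D\subset\Theta$. Both $D$ and $C$ are admissible. Let $\Gamma_0$ be a countable dense subset of $\Gamma$, let $D_0=\Gamma_0-\Gamma_0$, and put

$$M_n=\sup\{\lambda_n'(\theta;h):\theta\in\Gamma_0,\ h\in D_0\}.$$

This is measurable, and $0\le M_n\le2\|\lambda_n\|_C/\tau<\infty$. Since $D_0$ is symmetric and dense in $D$, every sub-gradient $s$ of $\lambda_n$ at a point of $\Gamma_0$ satisfies $\|s\|_D\le M_n$.

Fix $\theta_0\in\Gamma$. For each $x\in E$ choose $r_x>0$ with $\theta_0\pm r_xx\in\Theta$, and put $b_n(x)=\max_\pm|\lambda_n(\theta_0\pm r_xx)|$. Then $b_n(x)=O_p(1)$.

*Step 1: a lower bound on $\Gamma$.* By Lemma A.1 choose random functionals $t_n\in\partial\lambda_n(\theta_0)$. The sub-gradient inequality gives

$$r_x|\langle t_n,x\rangle|\le b_n(x)+|\lambda_n(\theta_0)|.$$

By Lemma A.2, $B_n=|\lambda_n(\theta_0)|+\|t_n\|_D$ is $O_p(1)$. The sub-gradient inequality also gives $\lambda_n\ge-B_n$ on $\Gamma$.

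*Step 2: sub-gradients at random points.* Let $\theta_n$ be any measurable random points of $\Gamma_0$, and let $s_n\in\partial\lambda_n(\theta_n)$ be random functionals. By Step 1,

$$\langle s_n,y-\theta_n\rangle\le\lambda_n(y)+B_n\quad\text{for all }y\in\Theta. \tag{A.2}$$

Take $y=\theta_0\pm r_xx$ and use $|\langle s_n,\theta_n-\theta_0\rangle|\le M_n$. This gives

$$r_x|\langle s_n,x\rangle|\le b_n(x)+B_n+M_n\quad\text{for all }x\in E. \tag{A.3}$$

*Step 3: $M_n=O_p(1)$.* Let $(\theta_n,h_n)$ be the first pair, in a fixed enumeration of $\Gamma_0\times D_0$, with $\lambda_n'(\theta_n;h_n)>M_n-1$. Lemma A.1 gives random functionals $s_n\in\partial\lambda_n(\theta_n)$ with $\langle s_n,h_n\rangle>M_n-1$. By (A.3), the normalized functionals $L_n=s_n/(1+M_n)$ are point-wise $O_p(1)$.

Given $\eta>0$, Lemma A.2 provides $\delta>0$ such that $P(w_C(L_n,\delta)>\tau/2)\le\eta$ for all $n$. Choose a finite non-random set $F\subset C$ such that every point of $C$ is at distance less than $\delta$ from $F$. On the event $\{w_C(L_n,\delta)\le\tau/2\}$, take $y\in F$ with $\rho(y,\theta_n+\tau h_n)<\delta$. By (A.2),

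$$\begin{aligned}\tau(M_n-1)&\le\langle s_n,\theta_n+\tau h_n-y\rangle+\langle s_n,y-\theta_n\rangle\\&\le\tfrac\tau2(1+M_n)+\|\lambda_n\|_F+B_n .\end{aligned}$$

So with probability at least $1-\eta$,

$$M_n\le3+\tfrac2\tau\big(\|\lambda_n\|_F+B_n\big).$$

The right side is $O_p(1)$ because $F$ is finite. Since $\eta$ was arbitrary, $M_n=O_p(1)$.

*Step 4: equicontinuity.* It suffices to show that $w_\Gamma(\lambda_n,\delta_n)\to0$ in probability for every non-random sequence $\delta_n\downarrow0$. Now let $(\theta_n,\theta_n')$ be the first pair, in a fixed enumeration of $\Gamma_0\times\Gamma_0$, with

$$\rho(\theta_n,\theta_n')<\delta_n,\qquad\lambda_n(\theta_n)-\lambda_n(\theta_n')>w_\Gamma(\lambda_n,\delta_n)-1/n .$$

Choose random functionals $s_n\in\partial\lambda_n(\theta_n)$. By (A.3) and Step 3 they are point-wise $O_p(1)$. The sub-gradient inequality gives

$$w_\Gamma(\lambda_n,\delta_n)-1/n\le\langle s_n,\theta_n-\theta_n'\rangle\le w_\Gamma(s_n,\delta_n),$$

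and the right side tends to zero in probability by Lemma A.2. ∎

**Proof of (a).** Replacing $K$ by $K\cup(-K)$ changes neither $\Delta_n$ nor admissibility, so assume that $K$ is symmetric. Choose $\tau>0$ with $\Gamma+rK\subset\Theta$ for $0\le r\le\tau$. For $n\ge0$ and $0<r\le\tau$, define on $\Gamma\times K$ the continuous function

$$g_{n,r}(\theta,h)=\frac{\lambda_n(\theta+rh)-\lambda_n(\theta)}r+\frac{\lambda_0(\theta-rh)-\lambda_0(\theta)}r .$$

Its maximum $G_{n,r}$ is finite and measurable. As $r\downarrow0$, $g_{n,r}(\theta,h)$ decreases to $\lambda_n'(\theta;h)+\lambda_0'(\theta;-h)$. By (1), the supremum of this limit over $\Gamma\times K$ is $\Delta_n$.

Fix $\omega$ and put $\gamma=\inf_rG_{n,r}$, so that $\gamma\ge\Delta_n\ge0$. The sets $\{g_{n,r}\ge\gamma\}$ are non-empty, compact and nested. They have a common point, and hence $\Delta_n\ge\gamma$. Therefore

$$G_{n,r}\downarrow\Delta_n\quad\text{as }r\downarrow0,\text{ for every }\omega. \tag{A.4}$$

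Taking $r=\tau/j$, $j\in\mathbb N$, proves (a).

**Proof of (b).** Given $\delta>0$, let $F\subset\Gamma$ be a finite set such that every point of $\Gamma$ is at distance less than $\delta$ from $F$. Then

$$\|\lambda_n-\lambda_0\|_\Gamma\le\|\lambda_n-\lambda_0\|_F+w_\Gamma(\lambda_n,\delta)+w_\Gamma(\lambda_0,\delta).$$

Let $n\to\infty$ and then $\delta\downarrow0$. The three terms are controlled by point-wise convergence, Lemma A.3 and the continuity of $\lambda_0$, respectively.

**Proof of (c).** As in Kemp (2020), the sub-gradients are compared through difference quotients. The set $\Gamma_r=\Gamma\cup(\Gamma+rK)$ is admissible, and

$$\Delta_n-\Delta_0\le G_{n,r}-\Delta_0\le(G_{0,r}-\Delta_0)+\tfrac2r\|\lambda_n-\lambda_0\|_{\Gamma_r}. \tag{A.5}$$

For fixed $r$, the last term tends to zero in probability by (b). The first term on the right does not depend on $n$, and it tends to zero as $r\downarrow0$ by (A.4). This proves the first assertion. If $\lambda_0$ is Gateaux differentiable at each point of $\Gamma$, then $\Delta_0=0$ and $\Delta_n$ is the left side of (2).

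**Proof of (d).** Fix $\varepsilon>0$. Let $N_k$ be the least $n\ge k$ with $\|\lambda_n-\lambda_0\|_\Gamma>\varepsilon$, and let $N_k=k$ if there is none. Then $\lambda_{N_k}$ is a random convex function. Since $N_k\ge k$, $\lambda_{N_k}(\theta)\to\lambda_0(\theta)$ almost surely for each $\theta$. By (b),

$$P\Big(\sup_{n\ge k}\|\lambda_n-\lambda_0\|_\Gamma>\varepsilon\Big)=P\big(\|\lambda_{N_k}-\lambda_0\|_\Gamma>\varepsilon\big)\to0 .$$

This is almost sure convergence in (b). Applying it to the countably many sets $\Gamma_{\tau/j}$ and using (A.4) and (A.5) gives almost sure convergence in (c).

**Proof of (e).** Suppose that $K$ is not admissible. Take $L_n\to0$ point-wise in probability such that $\|L_n\|_K$ does not tend to zero in probability. Then $\lambda_n=L_n$ and $\lambda_0=0$ violate (2).

Suppose that $\Gamma$ is not admissible, and take such a sequence $L_n$ for $\Gamma$. It violates the conclusion of (b). If $K\ne\{0\}$, choose $h\in K$ and $a\in E'$ with $\langle a,h\rangle=1$, and put

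$$\lambda_n(\theta)=\tfrac12\langle a+L_n,\theta\rangle^2,\qquad\lambda_0(\theta)=\tfrac12\langle a,\theta\rangle^2 .$$

Then $\lambda_n\to\lambda_0$ point-wise in probability, and

$$\langle\nabla\lambda_n(\theta)-\nabla\lambda_0(\theta),h\rangle=\langle L_n,\theta\rangle\big(1+\langle L_n,h\rangle\big)+\langle a,\theta\rangle\langle L_n,h\rangle .$$

Hence $\Delta_n\ge(1+o_p(1))\|L_n\|_\Gamma-o_p(1)$, and (2) fails. ∎

## Appendix B. Proof of Theorem 2

**Lemma B.1.** *Suppose that $E$ has the bounded approximation property, $K$ is admissible and $p>0$. Then there is a sequence $(x_i)$ in $E$ with $\sum_iq_k(x_i)^p<\infty$ for every $k$, and $\|s\|_K^p\le\sum_i|\langle s,x_i\rangle|^p$ for every $s\in E'$.*

*Proof.* Let $q$ be a continuous seminorm and let $\eta>0$. Call a continuous finite-rank operator $T$ on $E$ *$(q,\eta)$-small* if there is a finite family $(x_i)$ with

$$\sum_iq(x_i)^p\le\eta,\qquad\|s\circ T\|_K^p\le\sum_i|\langle s,x_i\rangle|^p\quad\text{for all }s\in E'.$$

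First, I show that if $T$ is not $(q,\eta)$-small, there is a random functional $L$ with

$$\|L\|_K=1,\qquad\mathbb E|\langle L,x\rangle|^p\le q(Tx)^p/\eta\quad\text{for all }x\in E. \tag{B.1}$$

Let $G=T(E)$, which is finite-dimensional and non-zero. Let $S$ be the unit sphere of $G'$ in some norm. Consider the continuous functions on $S$ of the form

$$u\mapsto\sum_i|\langle u,x_i\rangle|^p-\|u\circ T\|_K^p,$$

where $(x_i)$ is a finite family in $G$ with $\sum_iq(x_i)^p\le\eta$. They form a convex set, because a weight $t$ can be absorbed by replacing $x_i$ with $t^{1/p}x_i$. None of them is strictly positive on $S$, since otherwise $T$ would be $(q,\eta)$-small by homogeneity.

Separate this set from the open cone of strictly positive functions. The Hahn–Banach and Riesz theorems give a probability measure $\nu$ on $S$ under which every function in the set has non-positive integral. Put $a=\int\|u\circ T\|_K^p\,\nu(du)$. Using one-element families and scaling,

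$$\int|\langle u,x\rangle|^p\,\nu(du)\le a\,q(x)^p/\eta\quad\text{for all }x\in G.$$

Here $a>0$, since otherwise $\nu$-almost every $u\in S$ would vanish on a basis of $G$. Draw $u$ from the probability measure $a^{-1}\|u\circ T\|_K^p\,\nu(du)$ and put $L=(u\circ T)/\|u\circ T\|_K$. Then (B.1) holds.

Second, let $R_m$ be continuous finite-rank operators with $R_mx\to x$ for every $x$. For each $(q,\eta)$, the operator $R_{m'}-R_m$ is $(q,\eta)$-small for all sufficiently large $m$ and $m'$. Otherwise (B.1) would give random functionals $L_n$ with $\|L_n\|_K=1$ and $\mathbb E|\langle L_n,x\rangle|^p\to0$ for every $x$, contradicting admissibility.

Finally, choose $m_1<m_2<\cdots$ so that for each $j\ge1$ the operator $T_j=R_{m_{j+1}}-R_{m_j}$ is $(q_j,2^{-j-(j+1)p})$-small, with associated family $(x_{j,i})_i$. Put $T_0=R_{m_1}$. The bounded finite-dimensional set $T_0K$ lies in the convex hull of a finite family $(x_{0,i})_i$, so $\|s\circ T_0\|_K^p\le\sum_i|\langle s,x_{0,i}\rangle|^p$. Since $x=\sum_{j\ge0}T_jx$,

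$$\|s\|_K\le\sum_{j\ge0}\|s\circ T_j\|_K\le\sup_{j\ge0}2^{j+1}\|s\circ T_j\|_K .$$

Hence $\|s\|_K^p\le\sum_{j,i}|\langle s,2^{j+1}x_{j,i}\rangle|^p$. For $j\ge k$, $\sum_iq_k(2^{j+1}x_{j,i})^p\le2^{-j}$. The vectors $2^{j+1}x_{j,i}$ therefore form the required sequence. ∎

**Proof of (a).** Assume (S). Let $\xi_i$ be independent symmetric stable variables with characteristic function $\exp(-|t|^{1/2})$. Their tails satisfy $P(|\xi_i|>t)\le c_0t^{-1/2}$ for a constant $c_0$. Hence $\mathbb E\min(1,b|\xi_i|)\le2c_0b^{1/2}$ for $b\ge0$.

It follows that $\sum_i|\xi_i|q_k(x_i)<\infty$ almost surely for every $k$, so $Z=\sum_i\xi_ix_i$ converges almost surely in $E$. The variable $\langle s,Z\rangle$ has the law of $\sigma\xi_1$, where

$$\sigma=\Big(\sum_i|\langle s,x_i\rangle|^{1/2}\Big)^2\ge\|s\|_K .$$

So the law of $Z$ satisfies (D) with $c=P(|\xi_1|\ge1)$.

Assume (D), and let $L_n\to0$ point-wise in probability. The map $(\omega,x)\mapsto\langle L_n(\omega),x\rangle$ is jointly measurable, being measurable in $\omega$ and continuous in $x$. By Fubini's theorem and dominated convergence,

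$$c\,P(\|L_n\|_K>\varepsilon)\le\int P(|\langle L_n,x\rangle|>\varepsilon)\,\mu(dx)\to0 .$$

Thus $K$ is admissible. Under the bounded approximation property, admissibility implies (S) by Lemma B.1 with $p=1/2$.

**Proof of (b).** Suppose that $K$ lies in the Hilbert–Schmidt ellipsoid generated by $(x_i)$. Let $Z=\sum_ig_ix_i$, where the $g_i$ are independent standard normal variables. Then $\langle s,Z\rangle$ is centred normal with variance $\sum_i\langle s,x_i\rangle^2\ge\|s\|_K^2$. So (D) holds, and $K$ is admissible.

Conversely, let $K$ be admissible. Lemma B.1 with $p=2$ gives $(x_i)$ with $\sum_i\|x_i\|^2<\infty$ and $\|s\|_K\le(\sum_i\langle s,x_i\rangle^2)^{1/2}$ for all $s$. The right side is the support function of the ellipsoid generated by $(x_i)$, which is closed and convex. By separation, that ellipsoid contains $K$.

**Proof of (c).** Let $E$ be nuclear, with seminorms chosen so that the $E_k$ are Hilbert spaces and the maps $E_{k+1}\to E_k$ are Hilbert–Schmidt. Given a compact set $K$, choose $c_k>0$ with $\sum_kc_k\sup_{x\in K}q_k(x)^2\le1$. Let

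$$H=\Big\{x\in E:\ \|x\|_H^2=\sum_kc_kq_k(x)^2<\infty\Big\}.$$

This is an inner product space whose unit ball contains $K$. It is separable, since it embeds isometrically in the Hilbert sum of the $E_k$. Let $(f_i)$ be a finite or countable orthonormal basis of $H$.

The map $H\to E_k$ factors boundedly through $E_{k+1}\to E_k$, so $\sum_iq_k(f_i)^2<\infty$. The Gaussian series $Z=\sum_ig_if_i$ therefore converges almost surely in every $E_k$, and so in $E$ by completeness. Each $s\in E'$ is continuous on $H$, and $\langle s,Z\rangle$ is centred normal with variance

$$\sum_i\langle s,f_i\rangle^2=\sup_{\|x\|_H\le1}\langle s,x\rangle^2\ge\|s\|_K^2 .$$

So (D) holds, and $K$ is admissible.

Conversely, suppose that every compact set is admissible. Identify $E_k'$ with the set of $s\in E'$ for which $q_k^*(s)=\sup\{|\langle s,x\rangle|:q_k(x)\le1\}$ is finite. I claim that for each $k$ there are $l>k$ and $b<\infty$ such that

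$$\sum_iq_l^*(s_i)\le b\sup_{q_k(x)\le1}\sum_i|\langle s_i,x\rangle|\quad\text{for all finite families }(s_i)\text{ in }E_k'. \tag{B.2}$$

Suppose this fails for some $k$. For each $n>k$, scaling gives a finite family $(s_{n,i})_i$ with

$$\sum_i|\langle s_{n,i},x\rangle|\le q_k(x)/n\quad\text{for all }x,\qquad\sum_iq_n^*(s_{n,i})>n .$$

Choose $x_{n,i}$ with $q_n(x_{n,i})\le1/n$ and $\sum_i|\langle s_{n,i},x_{n,i}\rangle|\ge1$. These vectors form a null sequence, so together with $0$ they form a compact set $K$. Moreover $a_n=\sum_i\|s_{n,i}\|_K\ge1$.

Let $L_n$ equal $s_{n,i}/\|s_{n,i}\|_K$ with probability $\|s_{n,i}\|_K/a_n$. Then $\|L_n\|_K=1$ and $\mathbb E|\langle L_n,x\rangle|\le q_k(x)/n$. This contradicts the admissibility of $K$ and proves (B.2).

The supremum in (B.2) equals the maximum of $q_k^*(\sum_i\pm s_i)$ over all choices of signs. So (B.2) says that the adjoint of the canonical map $E_l\to E_k$ is absolutely summing. A product of two absolutely summing operators between Banach spaces is nuclear (Pietsch, 1972, Section 3.3). Applying (B.2) twice, for each $k$ there is $l>k$ such that the canonical map $v:E_l\to E_k$ has a nuclear adjoint.

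The second adjoint of $v$ is then nuclear, and hence absolutely summing. So its restriction $v$ is absolutely summing. Composing two such canonical maps gives, for each $k$, a nuclear canonical map into $E_k$. Thus $E$ is nuclear. ∎
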